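\documentclass[11pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amssymb, url, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\ECF}{\mathrm{CF}^{+}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\Sm}{\operatorname{Sm}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dfn}[1]{\textbf{#1}}

\title{Gr\"obner Bases Made of Products of Univariate Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The canonical form of a neural ideal consists of products of the linear polynomials $x_i$ and $1+x_i$. Garcia {\em et al.}\ showed that it is the universal Gr\"obner basis as soon as it is a Gr\"obner basis, and they asked when this happens. We extend their theorem to every polynomial ideal over every field, allowing products of arbitrary univariate polynomials, and we determine exactly when its hypothesis holds: an ideal has a Gr\"obner basis of such products if and only if it has only one initial ideal and all of its associated primes are axis-parallel. In particular, if a zero-dimensional ideal, radical or not, has only one initial ideal, then every element of its reduced Gr\"obner basis factors into univariate polynomials. We also give a divisibility test that decides whether a finite set of such products is a Gr\"obner basis. This test yields a geometric characterization, in every dimension, of the finite point sets with only one initial ideal, as sought by Aichinger and Hauser. Finally, we express every reduced Gr\"obner basis of every neural ideal in terms of ideals of points, and we deduce that a single squarefree initial ideal forces the canonical form to be the universal Gr\"obner basis.

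\smallskip
\noindent {\bf Keywords:} neural ideal, canonical form, universal Gr\"obner basis, ideal of points, ample set

\smallskip
\noindent {\bf MSC classes:} 13P10 (Primary), 13P25, 05D05 (Secondary)
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A neural code records which groups of neurons fire together. To recover from such a record how the receptive fields of the neurons overlap, Curto, Itskov, Veliz-Cuba, and Youngs attached to each code its {\em neural ideal}, along with a distinguished generating set, the {\em canonical form}~\cite{neural_ring}. The elements of the canonical form are easy to interpret because they are products in which each factor involves one neuron only. Elements of a Gr\"obner basis usually do not factor in this way. When do they?

Garcia, Garc\'{\i}a Puente, Kruse, Liu, Miyata, Petersen, Phillipson, and Shiu proved that a canonical form that is a Gr\"obner basis for one monomial ordering must be the universal Gr\"obner basis~\cite[Theorem~3.1]{GB-neural}. They left two problems: to characterize the codes for which this occurs, and to say which receptive-field relationships Gr\"obner bases express in general.

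These problems are tied to the study of {\em Gr\"obner-rigid} ideals, those whose initial ideal is the same for all monomial orderings. M\'esz\'aros and R\'onyai showed that the vanishing ideal of a binary code is Gr\"obner-rigid exactly when the code is {\em ample} (also called lopsided or shattering-extremal), and that it then has a Gr\"obner basis of pseudo-monomials and Boolean relations~\cite{RM,MR}. Ample codes have many descriptions, among them axioms on sign vectors and on forbidden patterns~\cite{BCDK,Chornomaz}, and Chepoi and Maat have carried much of this combinatorics over to larger alphabets~\cite{CM}. Less is known about the algebra outside the binary case. Rigidity is equivalent to having a Gr\"obner basis in which each leading monomial is divisible by all other monomials of its polynomial~\cite{AH,DHRS,Meszaros}, but this condition says nothing about factorization. The Gr\"obner-rigid finite subsets of the plane are classified~\cite{AH,LZD}. For higher dimensions, sufficient geometric conditions appear in~\cite{DHSZ} and in recent work of Aichinger and Hauser~\cite{AH}, who seek a full characterization.

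Our aim is to treat these questions together, for all ideals over all fields. We replace pseudo-monomials by products of univariate polynomials of any degree, and we call the minimal such products in an ideal its {\em extended canonical form}. The central point is that rigidity {\em forces} the reduced Gr\"obner basis to factor, under a condition on associated primes that is necessary and that holds for all neural ideals and all zero-dimensional ideals.

Section~\ref{sec:background} collects definitions. In Section~\ref{sec:main}, we prove our main result (Theorem~\ref{thm:main}), which identifies the ideals whose extended canonical form is a Gr\"obner basis and shows that it is then the universal one. Section~\ref{sec:when} characterizes the Gr\"obner-rigid finite point sets in every dimension (Theorem~\ref{thm:points}), shows that Gr\"obner-rigid zero-dimensional ideals over an algebraically closed field are smoothable (Proposition~\ref{prop:smooth}), and answers the first problem of~\cite{GB-neural} (Theorem~\ref{thm:neural}). Section~\ref{sec:all} addresses the second problem by describing the reduced Gr\"obner bases of an arbitrary neural ideal (Theorem~\ref{thm:all}). Open questions are listed in Section~\ref{sec:discussion}.

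\section{Background}\label{sec:background}

Throughout, $k$ is a field, $R:=k[x_1,\dots,x_n]$, and $[n]:=\{1,\dots,n\}$. Vectors in $\N^n$ are compared coordinatewise, and $x_\sigma:=\prod_{i\in\sigma}x_i$ for $\sigma\subseteq[n]$.

\subsection{Neural ideals and canonical forms}\label{sec:neural}

Whenever we discuss codes, $k=\F_2$. A \dfn{neural code} is a set $C\subseteq\{0,1\}^n$. A \dfn{pseudo-monomial} is a polynomial $x_\sigma\prod_{j\in\tau}(1+x_j)$ with $\sigma\cap\tau=\emptyset$. For $v\in\{0,1\}^n$, let $\rho_v$ be the pseudo-monomial of degree $n$ with $\rho_v(v)=1$. The \dfn{neural ideal} of $C$ is
\[
J_C~:=~\langle \rho_v \mid v\notin C\rangle~,
\]
and its \dfn{canonical form} $\CF(J_C)$ is the set of pseudo-monomials in $J_C$ that are minimal under divisibility. This set generates $J_C$~\cite{neural_ring}.

The vanishing ideal $I(C)$ contains $J_C$, and it contains the Boolean relations $\beta_i:=x_i(1+x_i)$, which need not lie in $J_C$. A multilinear polynomial $f$ equals $\sum_v f(v)\rho_v$, so $J_C$ and $I(C)$ contain the same multilinear polynomials.

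A set $\tau\subseteq[n]$ is \dfn{shattered} by $C$ if every pattern in $\{0,1\}^\tau$ is the restriction of a codeword. Equivalently, no pseudo-monomial in the variables indexed by $\tau$ lies in $J_C$. The code is \dfn{ample} if it shatters exactly $|C|$ sets.

\subsection{Gr\"obner bases and rigid ideals}

Given a monomial ordering $<$, we write $\LM(f)$ for the leading monomial of $f$ and $\ini_<(I)$ for the initial ideal of $I$. Monomials outside $\ini_<(I)$ are \dfn{standard}. Following~\cite{GB-neural}, \dfn{the universal Gr\"obner basis} of $I$ is the union of its reduced Gr\"obner bases. We often use the following fact: polynomials with distinct leading monomials are linearly independent, and the leading monomial of any nonzero linear combination of them is one of theirs.

For $f\neq0$, let $\deg f:=(\deg_{x_1}f,\dots,\deg_{x_n}f)\in\N^n$. We call $f$ \dfn{dominated} if the monomial $x^{\deg f}$ occurs in $f$ with coefficient~$1$. In that case, $\LM(f)=x^{\deg f}$ for every ordering. The coefficient of $x^{\deg fg}$ in $fg$ is the product of the corresponding coefficients for $f$ and $g$, so if $fg$ and $g$ are dominated, then so is $f$. A Gr\"obner basis is \dfn{dominated} if all of its elements are.

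As in~\cite{AH}, an ideal $I$ is \dfn{Gr\"obner-rigid}, or simply \dfn{rigid}, if $\ini_<(I)$ does not depend on~$<$.

\begin{lemma}[{\cite[Theorem 2.1 and Corollary 2.2]{AH}; see also \cite{DHRS}}]\label{lem:rigid}
An ideal is rigid if and only if it has a dominated Gr\"obner basis for some ordering. In that case, every dominated Gr\"obner basis is a Gr\"obner basis for all orderings, and the reduced Gr\"obner basis is dominated and is the same for all orderings.
\end{lemma}

\subsection{The extended canonical form}

\begin{definition}
A \dfn{product polynomial} is a polynomial $f=f_1f_2\cdots f_n$ in which each $f_i\in k[x_i]$ is monic (possibly $f_i=1$). The \dfn{extended canonical form} $\ECF(I)$ of an ideal $I\subseteq R$ is the set of product polynomials in $I$ that are minimal under divisibility.
\end{definition}

For a product polynomial $f$, the symbol $f_i$ always denotes its factor in $k[x_i]$. Product polynomials are dominated, and their divisors are again product polynomials, up to scalars. For a code $C$, the canonical form $\CF(J_C)$ is the set of pseudo-monomials in $\ECF(J_C)$, and also the set of pseudo-monomials in $\ECF(I(C))$.

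\begin{definition}
For a prime ideal $P\subseteq R$, let $T(P):=\{i\in[n]\mid P\cap k[x_i]=0\}$. We call $P$ \dfn{axis-parallel} if $P\cap k[x_i : i\in T(P)]=0$.
\end{definition}

In other words, the variables that are transcendental over $k$ modulo $P$ are algebraically independent. Maximal ideals are axis-parallel, because for them $T(P)=\emptyset$. When $k$ is algebraically closed, the axis-parallel primes are the ideals of translates of coordinate subspaces.

\begin{definition}\label{def:exchange}
A set $G$ of product polynomials has the \dfn{exchange property} if, for all $f,g\in G$ and $i\in[n]$, there exists $h\in G$ such that
\begin{enumerate}
\item $h_i$ divides both $f_i$ and $g_i$, and
\item for each $j\neq i$, the factor $h_j$ divides at least one of $f_j$ and $g_j$.
\end{enumerate}
\end{definition}

If one of $f_i,g_i$ divides the other, then $h=f$ or $h=g$ works. For pseudo-monomials, the only case left is $\{f_i,g_i\}=\{x_i,1+x_i\}$, and the property becomes an elimination axiom for sign vectors, of the kind used to describe ample sets in~\cite{BCDK,Chornomaz}. Definition~\ref{def:exchange} is modeled on those axioms.

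\begin{example}\label{ex:running}
Consider
\[
G~=~\{\,x_1^2(x_1-1),~x_1x_2,~(x_1-1)x_3,~x_2x_3,~x_2^2,~x_3^2\,\}~.
\]
The only incomparable factors are $x_1$ and $x_1-1$, which come from $f=x_1x_2$ and $g=(x_1-1)x_3$. Here $h=x_2x_3$ satisfies both conditions, so $G$ has the exchange property.
\end{example}

\section{Main Result}\label{sec:main}

The following theorem makes no assumption on the field, on the dimension of the ideal, or on whether the ideal is radical.

\begin{thm}\label{thm:main}
Let $k$ be a field, and let $I$ be an ideal of $k[x_1,\dots,x_n]$. The following are equivalent:
\begin{enumerate}
\item for some monomial ordering, $I$ has a Gr\"obner basis consisting of product polynomials,
\item $\ECF(I)$ is the reduced Gr\"obner basis of $I$ for every monomial ordering, and hence is the universal Gr\"obner basis of $I$,
\item $I$ is Gr\"obner-rigid, and every associated prime of $I$ is axis-parallel, and
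\item $I$ is generated by a finite set of product polynomials that has the exchange property.
\end{enumerate}
\end{thm}

The implication (1)$\Rightarrow$(2) contains \cite[Theorem~3.1]{GB-neural}. Indeed, if $\CF(J_C)$ is a Gr\"obner basis, then it is a Gr\"obner basis contained in the reduced Gr\"obner basis $\ECF(J_C)$, so the two sets coincide. The implication (3)$\Rightarrow$(2) goes further, since its hypothesis does not mention products at all.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. We begin with the reason that axis-parallel primes appear.

\begin{lemma}\label{lem:ass}
If $I$ is generated by product polynomials, then every associated prime of $I$ is axis-parallel.
\end{lemma}

\begin{proof}
Let $P$ be an associated prime of $I$, and let $T:=T(P)$ and $R_0:=k[x_j: j\notin T]$. Let $I_0\subseteq R_0$ be generated by the polynomials $\prod_{j\notin T}f_j$, where $f$ runs over the given generators of $I$. For $i\in T$, the factor $f_i$ is not in $P$, so $IR_P=I_0R_P$. Hence $P$ is an associated prime of $I_0R$. As $R$ is a polynomial ring over $R_0$, this implies that $P=P_0R$ for a prime $P_0$ of $R_0$ \cite[Chapter~4, Exercise~7]{AM}. Thus $R/P=(R_0/P_0)[x_i: i\in T]$, and $P$ is axis-parallel.
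\end{proof}

\subsection{Expanding at a generic point}\label{sec:generic}

Let $G$ be a dominated Gr\"obner basis of an ideal $I$. We single out one variable $z:=x_i$ and write $y$ for the list of the other variables. Thus $\deg f$ splits into $\deg_yf\in\N^{n-1}$ and $\deg_zf\in\N$. Let
\[
\Lambda~:=~\{c\in\N^{n-1}\mid \deg_yg\le c\text{ for some }g\in G\}~.
\]
For each $c\in\Lambda$, choose, among the $g\in G$ with $\deg_yg\le c$, one of least $z$-degree, and put
\[
e_c~:=~y^{\,c-\deg_yg}\,g~.
\]
Then $e_c$ is dominated and $\deg_ye_c=c$. By the choice of $g$, each monomial in the initial ideal of $I$ equals $\LM(z^me_c)$ for exactly one pair $(c,m)\in\Lambda\times\N$.

For $b\in\N^{n-1}$ and $d\in\N$, let $I_{b,d}$ be the vector space of all $f\in I$ with $\deg_yf\le b$ and $\deg_zf\le d$ (including $f=0$). Finally, let $t$ be a list of $n-1$ new indeterminates, one for each variable in $y$, and let $K:=k(t)$. We write $(y-t)^a:=\prod_j(y_j-t_j)^{a_j}$.

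\begin{lemma}\label{lem:indep}
Let $A$ be an integral domain containing $K$. Suppose that polynomials $w_c\in A[y]$, indexed by distinct vectors $c\le b$, satisfy $w_c(t)\neq0$. Then the polynomials $(y-t)^{b-c}w_c$ are linearly independent over $A$.
\end{lemma}

\begin{proof}
Consider a combination $\sum_cv_c(y-t)^{b-c}w_c$ with $v_c\in A$ not all zero, and take a maximal $c$ with $v_c\neq0$. Expand in powers of $y-t$. The summand indexed by $c'$ can contribute to $(y-t)^{b-c}$ only if $c'\ge c$. So the coefficient of $(y-t)^{b-c}$ is $v_cw_c(t)\neq0$.
\end{proof}

\begin{lemma}\label{lem:basis}
Let $(c,m)$ run over the pairs in $\Lambda\times\N$ with $c\le b$ and $m+\deg_ze_c\le d$. Then:
\begin{enumerate}
\item the polynomials $z^me_c$ form a $k$-basis of $I_{b,d}$, and
\item the polynomials $z^m(y-t)^{b-c}e_c$ form a $K$-basis of the $K$-span of $I_{b,d}$ in $K[y,z]$.
\end{enumerate}
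\end{lemma}

\begin{proof}
The polynomials in (1) lie in $I_{b,d}$. Their leading monomials are distinct and include the leading monomial of every nonzero element of $I_{b,d}$. This proves (1).

Each polynomial in (2) is a $K$-linear combination of the polynomials $z^my^ae_c$ with $a\le b-c$, and these lie in $I_{b,d}$. Substituting the indeterminates $t$ for $y$ does not send $e_c$ to zero. So, by Lemma~\ref{lem:indep} with $A=K[z]$, the polynomials in (2) are linearly independent over $K$. By (1), their number is the dimension of the $K$-span of $I_{b,d}$.
\end{proof}

The advantage of the second basis is that all of its elements with $c\neq b$ vanish at $y=t$. This gives a divisibility statement, in the spirit of Lazard's structure theorem for lexicographic Gr\"obner bases in two variables~\cite{Lazard}.

\begin{prop}\label{prop:divides}
Let $G$ be a dominated Gr\"obner basis of $I$.
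\begin{enumerate}
\item Let $b\in\N^{n-1}$, and let $g$ have least $z$-degree among the elements of $G$ of $y$-degree at most~$b$. Then, in the ring $k(y)[z]$, the polynomial $g$ divides every $f\in I$ with $\deg_yf\le b$.
\item Assume that $G$ is reduced. If $g,h\in G$ and $\deg_yh\le\deg_yg$, then every irreducible factor of $g$ that involves $z$ divides $h$ in $R$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) We may choose $e_b=y^{b-\deg_yg}g$. By Lemma~\ref{lem:basis}(2), we have $f=\sum_cv_c\,(y-t)^{b-c}e_c$ with $v_c\in K[z]$. Setting $y=t$ gives
\[
f(t,z)~=~v_b\,t^{\,b-\deg_yg}\,g(t,z)\qquad\text{in }k(t)[z]~,
\]
which is the claim, with $y$ renamed as $t$.

(2) Let $b:=\deg_yg$. An element of $G$ with $y$-degree at most $b$ and with $z$-degree less than $\deg_zg$ would have a leading monomial that divides $\LM(g)$. As $G$ is reduced, there is no such element. So, by (1), $g$ divides $rh$ in $R$ for some nonzero $r\in k[y]$. An irreducible factor of $g$ that involves $z$ does not divide $r$, so it divides $h$.
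\end{proof}

\subsection{Product polynomials in a rigid ideal}

The next result takes the place of the hypercube argument in~\cite{GB-neural}. It is an explicit, affine relative of a theorem of Conca, De Negri, and Gorla, who showed that Cartwright--Sturmfels$^*$ ideals are closed under taking the colon by a multigraded linear form \cite[Theorem~1.16]{CDG}. (Homogenizing each variable separately turns a rigid ideal into one of that class.) Our proof is direct.

\begin{prop}\label{prop:colon}
Let $G$ be a dominated Gr\"obner basis of $I$, and let $q\in k[x_i]$ be monic and irreducible. For $g\in R$, let $g^*:=g/q$ if $q$ divides $g$, and let $g^*:=g$ otherwise. Then $\{g^*\mid g\in G\}$ is a dominated Gr\"obner basis of $I:q$.
\end{prop}

\begin{proof}
For $g\in G$, the polynomial $g^*$ is dominated and lies in $I:q$. We use the notation of Section~\ref{sec:generic}, with $z=x_i$. Note that each $e_c^*$ is a monomial multiple of $g^*$ for some $g\in G$.

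Fix $b$ and $d$, and let $f\in(I:q)_{b,d}$. By Lemma~\ref{lem:basis}(2),
\begin{align}\label{eq:qf}
qf~=~\sum_{c\in\Lambda,\;c\le b}v_c\,(y-t)^{b-c}e_c~,
\end{align}
where $v_c\in K[z]$ and $\deg_z(v_ce_c)\le d+\deg_zq$. By Gauss's lemma, $q$ is irreducible in $K[z]$, so $A:=K[z]/\langle q\rangle$ is a field. Also, if $q$ does not divide $e_c$ in $R$, then it does not divide $e_c(t,z)$ in $K[z]$. Reducing~\eqref{eq:qf} modulo $q$ and applying Lemma~\ref{lem:indep}, we find that $q$ divides $v_c$ whenever it does not divide $e_c$.

We can therefore divide each summand of~\eqref{eq:qf} by $q$. This shows that $f$ is a $K$-linear combination of the polynomials $z^m(y-t)^{b-c}e_c^*$ indexed by
\[
\Omega~:=~\{(c,m)\in\Lambda\times\N\mid c\le b,~m+\deg_ze_c^*\le d\}~.
\]
Elements of $R$ that are linearly independent over $k$ remain so over $K$, and hence $\dim_k(I:q)_{b,d}\le|\Omega|$. On the other hand, the polynomials $z^me_c^*$ with $(c,m)\in\Omega$ lie in $(I:q)_{b,d}$ and have distinct leading monomials. So they form a basis of that space. Consequently, the leading monomial of each nonzero element of $(I:q)_{b,d}$ is divisible by $\LM(g^*)$ for some $g\in G$. As $b$ and $d$ were arbitrary, the proof is complete.
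\end{proof}

\begin{thm}\label{thm:cf-in-gb}
Let $I$ be a rigid ideal with reduced Gr\"obner basis $G$. Then every product polynomial in $I$ is divisible by an element of $G$, and $\ECF(I)$ is the set of product polynomials in $G$.
\end{thm}

\begin{proof}
Let $f\in I$ be a product polynomial, and write $f=q_1\cdots q_r$, where the $q_l$ are monic, irreducible, and univariate. By Lemma~\ref{lem:rigid}, $G$ is dominated. Applying Proposition~\ref{prop:colon} to $q_1,\dots,q_r$ in turn, we obtain a dominated Gr\"obner basis of $I:f=R$ whose elements have the form $g/f'$, where $g\in G$ and $f'$ divides $f$. One of these elements is $1$, so some $g\in G$ divides $f$.

This $g$ is itself a product polynomial in $I$. So if $f\in\ECF(I)$, then $f=g\in G$. Conversely, suppose that $f$ divides a product polynomial $h\in G$. Then $\LM(g)$ divides $\LM(h)$, so $g=h$, and hence $f=h$. Thus $h\in\ECF(I)$.
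\end{proof}

\subsection{Rigidity forces factorization}

For a zero-dimensional rigid ideal, the reduced Gr\"obner basis contains a polynomial $h\in k[z]$. Proposition~\ref{prop:divides}(2) then shows that every irreducible factor of a basis element that involves $z$ divides $h$, and so is univariate. In higher dimension, we find suitable polynomials $h$ by induction.

\begin{thm}\label{thm:factor}
If $I$ is rigid and all of its associated primes are axis-parallel, then the reduced Gr\"obner basis $G$ of $I$ consists of product polynomials.
\end{thm}

\begin{proof}
We use induction on $n$, for all fields at once. The case $n=1$ is clear, so let $n\ge2$. Fix $i\in[n]$, and let $z=x_i$ and $y$ be as before. As $G$ is reduced and dominated, distinct elements of $G$ have distinct $y$-degrees. Let $G_{\min}$ consist of those elements whose $y$-degree is minimal in $\{\deg_yg\mid g\in G\}$.

\smallskip
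\noindent{\sc Claim:} Every $h\in G_{\min}$ is a product polynomial.
\smallskip

Let $L:=k(z)$ and $I':=I\cdot L[y]$. For $h\in G_{\min}$, let $p_h\in k[z]$ be the coefficient of $y^{\deg_yh}$ in $h$. Then $p_h$ is monic, and $h/p_h$ is a dominated element of $L[y]$.

First we show that $G':=\{h/p_h\mid h\in G_{\min}\}$ is the reduced Gr\"obner basis of $I'$. Fix an ordering of the monomials in $y$, and extend it to $R$ by comparing $y$-parts first and $z$-degrees second. A nonzero element of $I'$ is an $L$-multiple of some $f\in I$. If $y^a$ is its leading monomial in $L[y]$, then the leading monomial of $f$ in $R$ has the form $z^my^a$. So $\deg_yg\le a$ for some $g\in G$, and hence for some $g\in G_{\min}$. Thus $G'$ is a Gr\"obner basis of $I'$. It is reduced, because its elements are dominated and have pairwise incomparable degrees. By Lemma~\ref{lem:rigid}, $I'$ is rigid.

Next, $L[y]$ is a localization of $R$, so the associated primes of $I'$ are the ideals $P':=P\cdot L[y]$, where $P$ is an associated prime of $I$ with $i\in T(P)$. The domains $R/P$ and $L[y]/P'$ have the same fraction field. In this field, the $x_j$ with $j\in T(P)\setminus\{i\}$ are algebraically independent over $L$, and the $x_j$ with $j\notin T(P)$ are algebraic over $k$. So $T(P')=T(P)\setminus\{i\}$, and $P'$ is axis-parallel. Moreover, for $j\notin T(P)$, the monic generator of $P\cap k[x_j]$ stays irreducible over $L$, so it generates $P'\cap L[x_j]$. Hence every monic irreducible univariate polynomial in $P'$ has its coefficients in $k$.

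By the induction hypothesis, each $h/p_h\in G'$ is a product polynomial over $L$. Let $q$ be one of its monic irreducible factors. As $G'$ is reduced, $h/(p_hq)\notin I'$. So $q$ is a zerodivisor modulo $I'$, and it lies in an associated prime of $I'$. By the previous paragraph, $q$ has its coefficients in $k$. Therefore $h/p_h$ is a product polynomial in $k[y]$, and multiplying by $p_h$ proves the claim.

Now let $g\in G$, and let $\pi$ be an irreducible factor of $g$. Choose $i$ so that $z=x_i$ occurs in $\pi$, and then choose $h\in G_{\min}$ with $\deg_yh\le\deg_yg$. By Proposition~\ref{prop:divides}(2), $\pi$ divides $h$. By the claim, $\pi$ is univariate. So $g$ is a product polynomial.
\end{proof}

\subsection{The exchange property}

To recognize Gr\"obner bases of product polynomials, we first show that certain subsets of them are again Gr\"obner bases.

\begin{lemma}\label{lem:subset}
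Let $G$ be a Gr\"obner basis consisting of product polynomials. For each $j\in[n]$, let $D_j$ be a set of monic polynomials in $k[x_j]$ that is closed under taking monic divisors. Then
\[
G'~:=~\{g\in G\mid g_j\in D_j\text{ for all }j\}
\]
is a Gr\"obner basis of $\langle G'\rangle$.
\end{lemma}

\begin{proof}
We can impose the $n$ conditions one at a time, so assume that $G'=\{g\in G\mid g_i\in D_i\}$. In the notation of Section~\ref{sec:generic}, with $z=x_i$, write $e_c=p_cw_c$, where $p_c\in k[z]$ is monic and $w_c\in k[y]$. The $w_c$ have distinct leading monomials, so there are $k$-linear maps $\lambda_c\colon k[y]\to k$ with $\lambda_c(w_c)=1$ and $\lambda_c(w_{c'})=0$ for $c'\neq c$. Extend them to $k[z]$-linear maps $R\to k[z]$.

Let $g\in G'$ and $a\in\N^{n-1}$, and write $y^ag=g_iw$ with $w\in k[y]$. By Lemma~\ref{lem:basis}(1),
\[
g_iw~=~\sum_cv_c\,p_cw_c
\]
for some $v_c\in k[z]$. Applying $\lambda_c$ gives $\lambda_c(w)\,g_i=v_cp_c$. So if $v_c\neq0$, then $p_c$ divides $g_i$, and thus $p_c\in D_i$. It follows that $\langle G'\rangle$ lies in the span of the polynomials $z^me_c$ with $p_c\in D_i$. These have distinct leading monomials, and each is a monomial multiple of an element of $G'$. Hence $G'$ is a Gr\"obner basis of $\langle G'\rangle$.
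\end{proof}

\begin{thm}\label{thm:exchange}
A finite set $G$ of product polynomials is a Gr\"obner basis of $\langle G\rangle$ (for one ordering, or equivalently for all) if and only if it has the exchange property.
\end{thm}

\begin{proof}
Assume that $G$ is a Gr\"obner basis, and let $f,g\in G$ and $i\in[n]$. Let $D_j$ consist of the monic polynomials that divide $f_j$ or divide $g_j$. The set $G'$ of Lemma~\ref{lem:subset} is a Gr\"obner basis that contains $f$ and $g$. Let $h\in G'$ have least degree in $z=x_i$. Apply Proposition~\ref{prop:divides}(1) to $G'$, with $b$ above the $y$-degrees of all its elements. It shows that $h$ divides $f$ and $g$ in $k(y)[z]$, that is, $h_i$ divides $f_i$ and $g_i$. As $h\in G'$, the second condition of Definition~\ref{def:exchange} also holds.

Now assume that $G$ has the exchange property. For $a\in\N^n$, let $W_a$ be the span of the polynomials $x^cg$, with $g\in G$, such that $\deg(x^cg)\le a$ and $\deg(x^cg)\neq a$.

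\smallskip
\noindent{\sc Claim:} If $F$ and $F'$ are product polynomials of degree $a$, each divisible by an element of $G$, then $F-F'\in W_a$.
\smallskip

We use induction on the number of indices at which the factors of $F$ and $F'$ differ. If there are none, the claim is clear. Otherwise, pick $i$ with $F_i\neq F'_i$. Let $f,g\in G$ divide $F$ and $F'$, respectively, and let $h\in G$ be given by the exchange property. For each $j\neq i$, choose $H_j\in\{F_j,F'_j\}$ divisible by $h_j$, and let $H:=\prod_{j\neq i}H_j$. Then $F_iH$ and $F'_iH$ are product polynomials of degree $a$ that are divisible by $h$, and
\[
F-F'~=~(F-F_iH)+(F_i-F'_i)H+(F'_iH-F')~.
\]
The factors of $F$ and $F_iH$ agree at $i$, and also wherever those of $F$ and $F'$ agree. The same holds for $F'_iH$ and $F'$. By induction, the first and third summands are in $W_a$. The middle summand is a multiple of $h$ of degree at most $a$. Its degree in $x_i$ is less than $a_i$, because $F_i$ and $F_i'$ are monic of degree $a_i$. So it is in $W_a$ as well, which proves the claim.

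Finally, let $f,g\in G$, and let $x^a$ be the least common multiple of their leading monomials. By the claim, their S-polynomial $x^{a-\deg f}f-x^{a-\deg g}g$ lies in $W_a$. It is thus a linear combination of monomial multiples of elements of $G$ whose leading monomials are smaller than $x^a$. By Buchberger's criterion in the form of \cite[Chapter~2, \S9, Theorem~6]{CLO}, the existence of such a representation for every pair implies that $G$ is a Gr\"obner basis.
\end{proof}

\begin{remark}
For $m$ product polynomials given in factored form, Theorem~\ref{thm:exchange} decides the Gr\"obner property with $O(m^2n)$ univariate divisibility tests and $O(m^3n^2)$ table lookups. Nothing has to be multiplied out, whereas even one pseudo-monomial can have $2^n$ terms.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Product polynomials are dominated, so (1)$\Rightarrow$(3) follows from Lemmas~\ref{lem:rigid} and~\ref{lem:ass}. Assume (3). By Lemma~\ref{lem:rigid}, all orderings give the same reduced Gr\"obner basis. This basis consists of product polynomials by Theorem~\ref{thm:factor}, so it equals $\ECF(I)$ by Theorem~\ref{thm:cf-in-gb}. Thus (2) holds. The implication (2)$\Rightarrow$(1) is immediate, and (1)$\Leftrightarrow$(4) is Theorem~\ref{thm:exchange}.
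\end{proof}

\begin{cor}\label{cor:zero}
Let $I$ be zero-dimensional, or generated by product polynomials. Then $I$ is rigid if and only if $\ECF(I)$ is the universal Gr\"obner basis of $I$.
\end{cor}

\begin{proof}
The associated primes of $I$ are axis-parallel: in the first case they are maximal, and in the second case Lemma~\ref{lem:ass} applies. Now use Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
The set $G$ of Example~\ref{ex:running} is a Gr\"obner basis by Theorem~\ref{thm:exchange}. Its leading monomials are pairwise incomparable, so it is both the universal Gr\"obner basis and the extended canonical form of the non-radical ideal $\langle G\rangle$. If we delete $x_2x_3$, the remaining five polynomials generate the same ideal, but they lack the exchange property.
\end{example}

\begin{example}\label{ex:embedded}
Embedded primes cannot be ignored in Theorem~\ref{thm:main}(3). The polynomials $x_1^2$ and $x_1(x_2x_3-1)$ form a reduced, dominated Gr\"obner basis, and the second is not a product polynomial. The only minimal prime of their ideal is $\langle x_1\rangle$, which is axis-parallel. The embedded prime $\langle x_1,\,x_2x_3-1\rangle$ is not.
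\end{example}

\section{Which point sets and codes are rigid?}\label{sec:when}

We now translate the exchange property into geometry. A \dfn{grid} in $k^n$ is a set $A=A_1\times\dots\times A_n$ in which each $A_j$ is finite and nonempty. The following theorem gives the characterization sought in~\cite{AH}. Its condition resembles the one of Chepoi and Maat on paths between parallel boxes \cite[Theorem~2]{CM}; we do not use their results.

\begin{thm}\label{thm:points}
Let $V\subseteq k^n$ be finite. Then $I(V)$ is rigid if and only if the following holds: for all grids $A,B\subseteq V$ and all $i\in[n]$, there is a choice of $H_j\in\{A_j,B_j\}$, for $j\neq i$, such that
\begin{align}\label{eq:grid}
H_1\times\dots\times H_{i-1}\times(A_i\cup B_i)\times H_{i+1}\times\dots\times H_n~\subseteq~V~.
\end{align}
\end{thm}

\begin{proof}
Choose a grid $S\supseteq V$, and let $W:=S\setminus V$ and $p_j:=\prod_{s\in S_j}(x_j-s)$. The $p_j$ form a Gr\"obner basis of $I(S)$.

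The ideal $I(V)$ is rigid if and only if $I(W)$ is. This is \cite[Theorem~7.5]{AH}, and we include a short argument. Fix an ordering, and let $r:=(|S_1|-1,\dots,|S_n|-1)$. All standard monomials of $I(V)$ and $I(W)$ divide $x^r$. If $a\le r$ and $x^a\in\ini_<(I(V))$, then $x^{r-a}$ is standard for $I(W)$, because $I(V)I(W)\subseteq I(S)$ and $x^r$ is standard for $I(S)$. There are $|S|-|V|=|W|$ such vectors $a$, so we obtain all standard monomials of $I(W)$ in this way. Hence each of the two initial ideals determines the other.

For a tuple $A=(A_1,\dots,A_n)$ of possibly empty sets $A_j\subseteq S_j$, let
\[
f^A~:=~\prod_{j=1}^n~\prod_{s\in S_j\setminus A_j}(x_j-s)~.
\]
Then $f^A\in I(W)$ if and only if $A_1\times\dots\times A_n\subseteq V$. Let $G$ be the set of all $f^A$ that lie in $I(W)$. It contains $p_1,\dots,p_n$ and, for each $v\in V$, a polynomial that vanishes on $S\setminus\{v\}$ but not at $v$. So $G$ generates $I(W)$. Also, $G\supseteq\ECF(I(W))$, because a product polynomial $f$ has the same zeros in $S$ as its divisor $\prod_j\gcd(f_j,p_j)$. By Corollary~\ref{cor:zero} and Lemma~\ref{lem:rigid}, $I(W)$ is therefore rigid if and only if $G$ is a Gr\"obner basis. By Theorem~\ref{thm:exchange}, this means that $G$ has the exchange property.

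The $j$-th factor of $f^H$ divides that of $f^A$ exactly when $H_j\supseteq A_j$. So the exchange property for $f^A$, $f^B$, and $i$ asks for a tuple $H$ whose product lies in $V$, with $H_i\supseteq A_i\cup B_i$, and with $H_j\supseteq A_j$ or $H_j\supseteq B_j$ for each $j\neq i$. After shrinking $H$, this is~\eqref{eq:grid}. It remains to note that tuples with an empty entry impose no condition. If $A_j=\emptyset$ for some $j\neq i$, choose $H_j=A_j$; if $A_i=\emptyset$, choose $H=B$; and argue symmetrically for $B$.
\end{proof}

If the condition holds for $A$ and $B$, then it holds for their subgrids, so only maximal grids need to be tested. Our next result shows that the non-radical rigid ideals of dimension zero are limits of radical ones. The deformation is the classical distraction, used by Hartshorne for monomial ideals~\cite{Hartshorne}; the exchange property shows that it remains flat in our setting.

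\begin{prop}\label{prop:smooth}
If $k$ is algebraically closed, then every rigid zero-dimensional ideal $I\subseteq R$ is a flat limit of rigid ideals of finite point sets. In particular, $R/I$ is smoothable.
\end{prop}

\begin{proof}
Fix distinct elements $\gamma_0,\gamma_1,\ldots$ of $k$. For a monic polynomial $p=\prod_\alpha(x_j-\alpha)^{m_\alpha}$ and a parameter $s$, let
\[
p^{(s)}~:=~\prod_\alpha~\prod_{0\le l<m_\alpha}(x_j-\alpha-s\gamma_l)~.
\]
If $p$ divides $q$, then $p^{(s)}$ divides $q^{(s)}$. By Corollary~\ref{cor:zero} and Theorem~\ref{thm:exchange}, the reduced Gr\"obner basis $G$ of $I$ consists of product polynomials and has the exchange property. Deform every factor to obtain a set $G^{(s)}$, with $G^{(0)}=G$. For each value $s\in k$, this set has the exchange property, so it is a dominated Gr\"obner basis with the same leading monomials as $G$.

The standard monomials of $I$ generate $R[s]/\langle G^{(s)}\rangle$ as a $k[s]$-module, and they are linearly independent in the fiber over each $s\in k$. So this module is free. Finally, $G$ contains a polynomial in $k[x_j]$ for each $j$. For all but finitely many $s$, the deformations of these polynomials have distinct roots, and then $\langle G^{(s)}\rangle$ is the ideal of a subset of a grid.
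\end{proof}

We return to neural ideals. In the next theorem, the equivalence of (3) and (5) is due to M\'esz\'aros and R\'onyai~\cite{RM,MR}, and that of (4) and (5) is a form of the axiomatic descriptions in~\cite{BCDK,Chornomaz}. What we add is the link to $J_C$, which does not contain the Boolean relations in general.

\begin{thm}\label{thm:neural}
For a neural code $C$, the following are equivalent:
\begin{enumerate}
\item $\CF(J_C)$ is a Gr\"obner basis of $J_C$ (and hence the universal Gr\"obner basis),
\item $J_C$ is rigid,
\item $I(C)$ is rigid,
\item $\CF(J_C)$ has the exchange property, and
\item $C$ is ample.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:exchange} gives (1)$\Leftrightarrow$(4), and Lemma~\ref{lem:rigid} gives (1)$\Rightarrow$(2).

Suppose that $I=J_C$ or $I=I(C)$ is rigid. By Corollary~\ref{cor:zero}, $\ECF(I)$ is a Gr\"obner basis. By Lemma~\ref{lem:subset}, with $D_j=\{1,\,x_j,\,1+x_j\}$, its pseudo-monomials form a Gr\"obner basis of the ideal they generate. These pseudo-monomials make up $\CF(J_C)$, which generates $J_C$. So (2)$\Rightarrow$(1) and (3)$\Rightarrow$(1).

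For any ordering, $I(C)$ has $|C|$ standard monomials. Each has the form $x_\tau$ with $\tau$ shattered, because a pattern missing on $\tau$ yields a pseudo-monomial in $I(C)$ with leading monomial $x_\tau$. So $C$ shatters at least $|C|$ sets, and if equality holds, then the standard monomials do not depend on the ordering. Thus (5)$\Rightarrow$(3).

Finally, assume (1). Then $x_\tau$ is standard for $J_C$ whenever $\tau$ is shattered. A multilinear polynomial that vanishes on $C$ lies in $J_C$, so these monomials are linearly independent as functions on $C$. Hence $C$ shatters at most $|C|$ sets, and (5) holds.
\end{proof}

\section{Gr\"obner bases and receptive fields of arbitrary codes}\label{sec:all}

When $C$ is not ample, the reduced Gr\"obner bases of $J_C$ contain other polynomials besides pseudo-monomials. In this section, we determine all of them from ideals of points.

For $\sigma\subseteq[n]$, let $C^\sigma\subseteq\{0,1\}^{[n]\setminus\sigma}$ be the set of patterns all of whose $2^{|\sigma|}$ extensions are codewords. This is the strong projection from the theory of ample sets~\cite{BCDK,CM}; note that $C^\emptyset=C$. Fix a monomial ordering $<$, and let
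\[
\Sm(C^\sigma)~:=~\{\tau\subseteq[n]\setminus\sigma\mid x_\tau\text{ is standard for }I(C^\sigma)\}~.
\]
The corresponding monomials form a basis of the space of functions on $C^\sigma$. For $\tau\subseteq[n]\setminus\sigma$ not in $\Sm(C^\sigma)$, let $g_{\sigma,\tau}$ be $x_\tau$ minus its normal form modulo $I(C^\sigma)$. This multilinear polynomial vanishes on $C^\sigma$ and has leading monomial $x_\tau$. (If $C^\sigma=\emptyset$, then $\Sm(C^\sigma)=\emptyset$ and $g_{\sigma,\emptyset}=1$.) Recall that $\beta_i=x_i(1+x_i)$, and let $\beta_\sigma:=\prod_{i\in\sigma}\beta_i$.

\begin{thm}\label{thm:all}
Let $C$ be a neural code, and fix a monomial ordering $<$.
\begin{enumerate}
\item For $u\in\N^n$, let $\sigma:=\{i\mid u_i\ge2\}$ and $\tau:=\{i\mid u_i=1\}$. Then $x^u$ is standard for $J_C$ if and only if $\tau\in\Sm(C^\sigma)$.
\item The reduced Gr\"obner basis of $J_C$ consists of the polynomials $\beta_\sigma\,g_{\sigma,\tau}$, where $\sigma\subseteq[n]$, the set $\tau$ is minimal among the subsets of $[n]\setminus\sigma$ not in $\Sm(C^\sigma)$, and $\tau\cup\{i\}\in\Sm(C^{\sigma\setminus\{i\}})$ for every $i\in\sigma$.
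\end{enumerate}
In particular, each element of the universal Gr\"obner basis of $J_C$ has degree at most $2$ in each variable.
\end{thm}

The proof uses an expansion in powers of the Boolean relations. The leading monomials $x^{2a}x_\omega$ of the polynomials $\beta^ax_\omega$, for $a\in\N^n$ and $\omega\subseteq[n]$, run through all monomials exactly once. So each polynomial has a unique expression $f=\sum_a\beta^af^{(a)}$ in which the $f^{(a)}$ are multilinear.

\begin{lemma}\label{lem:expansion}
A polynomial $f=\sum_a\beta^af^{(a)}$ lies in $J_C$ if and only if each $f^{(a)}$ vanishes on $C^{\sigma}\times\{0,1\}^\sigma$, where $\sigma=\supp(a)$.
\end{lemma}

\begin{proof}
The ring $\F_2[x_i]$ has the basis $\{\beta_i^mx_i,~\beta_i^m(1+x_i)\mid m\ge0\}$. The ideal $\langle x_i\rangle$ is spanned by all basis elements other than $1+x_i$, and $\langle1+x_i\rangle$ is spanned by all basis elements other than $x_i$. Taking tensor products, we see that the $\beta^a\rho_w$ form a basis of $R$, and that $\langle\rho_v\rangle$ is spanned by those for which $w$ agrees with $v$ outside $\supp(a)$. Summing over $v\notin C$, we find that $J_C$ is spanned by the $\beta^a\rho_w$ with $w\notin C^\sigma\times\{0,1\}^\sigma$, where $\sigma=\supp(a)$. The coefficient of $\beta^a\rho_w$ in $f$ is $f^{(a)}(w)$, and the lemma follows.
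\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(1) If $\tau\notin\Sm(C^\sigma)$, then $\beta_\sigma g_{\sigma,\tau}\in J_C$ by Lemma~\ref{lem:expansion}, and its leading monomial $x_\sigma^2x_\tau$ divides $x^u$.

Conversely, suppose that $x^u=\LM(f)$ with $f\in J_C$. The nonzero summands $\beta^af^{(a)}$ have distinct leading monomials, so $x^u=x^{2a}\,\LM(f^{(a)})$ for some $a$, and then $\supp(a)=\sigma$. Write $f^{(a)}=\sum_{\theta\subseteq\sigma}x_\theta r_\theta$, where the $r_\theta$ are multilinear in the variables outside $\sigma$. By Lemma~\ref{lem:expansion}, for each $w\in C^\sigma$, the polynomial $\sum_\theta r_\theta(w)x_\theta$ vanishes on $\{0,1\}^\sigma$. So each $r_\theta$ vanishes on $C^\sigma$. For some $\theta$, we have $\LM(f^{(a)})=x_\theta\,\LM(r_\theta)$, and hence $\LM(r_\theta)=x_\tau$. Thus $\tau\notin\Sm(C^\sigma)$.

(2) By (1), every minimal generator of $\ini_<(J_C)$ has the form $x_\sigma^2x_\tau$ with $\sigma\cap\tau=\emptyset$. Dividing this monomial by $x_j$, for $j\in\tau$, replaces $(\sigma,\tau)$ by $(\sigma,\tau\setminus\{j\})$. Dividing it by $x_i$, for $i\in\sigma$, replaces $(\sigma,\tau)$ by $(\sigma\setminus\{i\},\tau\cup\{i\})$. So the minimal generators correspond exactly to the pairs in the statement.

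For such a pair, $\beta_\sigma g_{\sigma,\tau}$ lies in $J_C$ and has leading monomial $x_\sigma^2x_\tau$. Each of its other monomials is a proper divisor of $x_\sigma^2x_\tau$, or divides $x_\sigma^2x_{\tau'}$ for some $\tau'\in\Sm(C^\sigma)$. In both cases it is standard. Hence these polynomials form the reduced Gr\"obner basis.
\end{proof}

Theorem~\ref{thm:all} shows what kind of receptive-field information a reduced Gr\"obner basis can carry. Suppose that $C$ is the code of sets $U_1,\dots,U_n$ in a stimulus space $X$, so that the codewords are the membership patterns of the points of $X$. A pattern $w$ on the neurons outside $\sigma$ determines a region
\[
X_w~:=~\{p\in X\mid \text{for all }j\notin\sigma,\text{ we have }p\in U_j\Leftrightarrow w_j=1\}~.
\]
For a multilinear polynomial $g$ in the variables outside $\sigma$, Lemma~\ref{lem:expansion} gives:
\[
\beta_\sigma\,g\in J_C\iff
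\begin{array}{l}
\text{no region $X_w$ with $g(w)=1$ is cut into $2^{|\sigma|}$}\\
\text{nonempty pieces by the sets $U_i$ with $i\in\sigma$.}
\end{array}
\]
Every element of the universal Gr\"obner basis expresses a relationship of this form. The multilinear relationships of Types 1--6 in~\cite{GB-neural} all have $\sigma=\emptyset$.

\begin{example}
Let $C=\{000,001,101,111,110\}$, with the lexicographic ordering $x_1>x_2>x_3$. The standard monomials of $I(C)$ are $1,x_1,x_2,x_3,x_2x_3$. We have $C^{\{1\}}=\{01\}$, $C^{\{2\}}=\{11\}$, and $C^{\{3\}}=\{00,11\}$, while $C^\sigma=\emptyset$ for $|\sigma|\ge2$. The pairs $(\sigma,\tau)$ in Theorem~\ref{thm:all}(2) are $(\emptyset,\{1,2\})$, $(\emptyset,\{1,3\})$, and $(\{2\},\{3\})$, so the reduced Gr\"obner basis of $J_C$ is
\[
\{\,x_2(1+x_1),~(x_1+x_2)(1+x_3),~x_2(1+x_2)(1+x_3)\,\}~.
\]
The last element says that neuron 3 fires in any two codewords that differ only at neuron 2.
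\end{example}

Garcia {\em et al.}\ showed that the canonical form is a Gr\"obner basis if {\em all} reduced Gr\"obner bases consist of pseudo-monomials \cite[Theorem~3.12]{GB-neural}. In fact, it is enough to inspect the leading monomials of a single one.

\begin{cor}\label{cor:squarefree}
Let $C$ be a neural code, and fix one monomial ordering $<$. The following are equivalent:
\begin{enumerate}
\item $\CF(J_C)$ is the universal Gr\"obner basis of $J_C$,
\item $\ini_<(J_C)$ is generated by squarefree monomials, and
\item no minimal generator of $\ini_<(J_C)$ has the form $x_i^2x_\tau$ with $i\notin\tau$.
\end{enumerate}
\end{cor}

\begin{proof}
Only (3)$\Rightarrow$(1) needs an argument. Fix $i$, and let $\tau\cup\{i\}\in\Sm(C)$ with $i\notin\tau$. By (3), a minimal generator of $\ini_<(J_C)$ dividing $x_i^2x_\tau$ would also divide $x_ix_\tau$, which is standard by Theorem~\ref{thm:all}(1). So $x_i^2x_\tau$ is standard, that is, $\tau\in\Sm(C^{\{i\}})$.

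Thus at most $|C^{\{i\}}|$ members of $\Sm(C)$ contain $i$, and at least $|C|-|C^{\{i\}}|$ do not. The latter number is the size of the code $C'$ obtained from $C$ by deleting coordinate $i$. The standard monomials of $I(C)$ that do not involve $x_i$ are linearly independent on $C'$, so they span all functions on $C'$. Hence, if $i\notin\omega$ and $\omega\notin\Sm(C)$, then $g_{\emptyset,\omega}$ does not involve $x_i$.

As $i$ was arbitrary, every $g_{\emptyset,\omega}$ is dominated. Together with $\beta_1,\dots,\beta_n$, these polynomials form a Gr\"obner basis of $I(C)$. So $I(C)$ is rigid by Lemma~\ref{lem:rigid}, and Theorem~\ref{thm:neural} gives (1).
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the agreement between canonical forms and universal Gr\"obner bases found in~\cite{GB-neural} does not depend on the data being binary. Over any field, the extended canonical form is the universal Gr\"obner basis exactly for the rigid ideals with axis-parallel associated primes, and Gr\"obner bases of product polynomials are recognized by the exchange property. Three questions remain:
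\begin{enumerate}
\item What is the structure of rigid ideals with other associated primes, such as the ideal in Example~\ref{ex:embedded}? Proposition~\ref{prop:divides} and Theorem~\ref{thm:cf-in-gb} apply to them, but do not classify them.
\item An ideal can have the same reduced Gr\"obner basis for all orderings while its leading monomials vary, as $\langle x_1+x_2\rangle$ does. Which ideals of points have this weaker property? This question of Clark is recorded in~\cite{AH}.
\item Theorem~\ref{thm:all} reduces the Gr\"obner bases of $J_C$ to those of the ideals $I(C^\sigma)$. For codes that are not ample but arise from convex receptive fields, can the polynomials $g_{\sigma,\tau}$ be read directly from the fields?
\end{enumerate}

\end{document}
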